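# Small bottom topographies approximate every mixing device in laminar raceway ponds

Claude

*Autonomous unpublished manuscript*

## Abstract

One-dimensional Saint–Venant models suggest that, in a periodic regime, shaping the bottom of a raceway pond cannot increase the growth of microalgae. We show that the answer changes in three dimensions. We couple the Han model with the steady Navier–Stokes equations, at any fixed Reynolds number, in a periodic channel with a no-slip bottom, a rigid stress-free surface and stress-free side walls. We first prove that every flux-preserving rearrangement of the cross-section is approximated in measure, to any given accuracy, by one lap over a motionless bottom of amplitude $O(\epsilon)$ and length of order $\epsilon^{-2}$, for all small $\epsilon$. The relative cost in pumping power is $O(\epsilon^2)$. We then study the best growth rate over smooth topographies of size $a\to0$, the length of the pond being free. Let $\mathrm{Da}$ be the ratio of the hydrodynamic time scale to the biological one. If $a^2/\mathrm{Da}\to0$, the best rate tends to that of the flat pond. If $a^2/\mathrm{Da}\to\infty$, it tends to the supremum over all stationary volume-preserving stirring strategies of the flat pond, laminar or turbulent. This supremum exceeds the flat value whenever the light at the bottom is below the optimal intensity.

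**Keywords:** microalgae, Han model, raceway pond, shape optimization, Navier–Stokes equations, passive mixing, Lie brackets

## 1 Introduction

Microalgae are commonly grown in raceway ponds, which are shallow closed channels where the culture circulates. Light decays quickly with depth, so that cells near the surface are damaged by an excess of light while those near the bottom lack it. Since the damage is repaired slowly, the growth of a cell depends on the history of its depth. It is natural to try to improve this history by shaping the bottom, which requires no moving part.

Bernard, Lu, Sainte-Marie and Salomon [1] examined this idea by coupling the Han model [2] with the one-dimensional Saint–Venant system. In a periodic regime and at fixed volume, they proved that the flat bottom satisfies the first-order optimality conditions, and conjectured that it is the global maximizer. They identified mixing, modelled in [1, 3] by a permutation of the layers after each lap, as the more effective approach despite its energy cost. In the Saint–Venant model, however, every cell keeps its relative depth. That model cannot tell whether the bottom itself could do the mixing.

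We answer this question for steady three-dimensional Navier–Stokes flow with a rigid stress-free surface and stress-free side walls. The Reynolds number is arbitrary but fixed, and the cells follow the streamlines.

Theorem 3.1 states that, in a long enough pond, an arbitrarily small topography reproduces any flux-preserving mixing device to any accuracy in measure. Theorem 3.2 gives the consequence for growth. Small topographies are useless when their size is much less than $\sqrt{\mathrm{Da}}$, where $\mathrm{Da}$ is the Damköhler number. When it is much greater, the best of them asymptotically match the best possible stirring of a flat pond. Small topographies that do not vary across the channel, which is the kind considered in [1], give a vanishing gain for every $\mathrm{Da}$.

Our approach uses wavy ridges, which drive transverse rolls at second order in their amplitude. For closely spaced ridges these rolls are explicit and independent of the Reynolds number. We prove that their Lie brackets generate a dense set of flux-preserving vector fields. A suitable sequence of ridge patterns then produces any rearrangement.

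Several ingredients come from earlier work. Mixing by oblique grooves is due to Stroock et al. [4, 5]. The underlying effective slip was computed perturbatively for Stokes flow in [5] and by Kamrin, Bazant and Stone [6]. Amini et al. [7] shaped streams by composing the deformations caused by successive obstacles. The closest theorem we know is that of Glass and Horsin [8], who approximately steer one patch of a Stokes fluid with a time-dependent boundary velocity. Here the boundary is at rest, the flow is steady, and the whole rearrangement is prescribed. The passage from brackets to diffeomorphisms is standard in geometric control [9, 10]. The invertibility of the linearization at Poiseuille flow for all Reynolds numbers is due, in the symmetric planar case, to Rabier [11].

Section 2 presents the models. Section 3 states and proves the two theorems. Section 4 evaluates the gain for the parameters of [1], and Section 5 discusses the limits of the results. A linear estimate is proved in Appendix A.

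## 2 Hydrodynamic and biological models

### 2.1 Hydrodynamic model and Lagrangian trajectories

Lengths are measured in units of the mean depth $h_0$, and velocities in units of the surface speed $u_0$ of the flat pond. We fix the Reynolds number $\mathrm{Re}\ge0$ and the width $W>0$. The letters $M,c$ denote positive constants that depend only on $\mathrm{Re}$, $W$ and the biological and optical parameters.

A *topography* is a smooth function $z_b(x,y)$ with zero mean, which is $L$-periodic in $x$ for some $L\ge1$, and even and $2W$-periodic in $y$. The pond
$$\Omega=\{(x,y,z):\ x\in\mathbb R/L\mathbb Z,\ 0<y<W,\ z_b(x,y)<z<1\}$$
has volume $LW$. The velocity and the pressure satisfy
$$\mathrm{Re}\,(u\cdot\nabla)u-\Delta u+\nabla p=0,\qquad \nabla\cdot u=0,\qquad \iint u_1\,dy\,dz=\tfrac23W, \tag{1}$$
with $u=0$ on the bottom and $u_3=\partial_zu_1=\partial_zu_2=0$ at $z=1$.

The side walls are impermeable and stress-free. We impose this by taking all fields $2W$-periodic in $y$, with $u_2$ odd and $u_1,u_3,p$ even. Sobolev norms refer to these extensions. Both $u$ and $\nabla p$ are $L$-periodic, and the pressure drop over a lap is supplied by an ideal pump that does not mix.

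We write $\Sigma=(0,W)\times(0,1)$, $q=(y,z)$, $u_\perp=(u_2,u_3)$, and
$$\|f\|_m=\sup_{x_0}\|f\|_{H^m((x_0,x_0+1)\times\Sigma)}.$$
The flat pond carries the flow $u=U(z)e_1$, $p=-2x$, where $U(z)=z(2-z)$. The linearized operator is
$$\mathcal Lv=-\Delta v+\mathrm{Re}\,(U\partial_xv+U'v_3e_1).$$
A field in the flat pond is *admissible* if it is divergence-free, has zero discharge, and satisfies the parities and boundary conditions above.

**Lemma 2.1.** *Let $m\ge0$ be an integer, and let $F$ be $L$-periodic with the parities of a velocity and $\|F\|_m<\infty$. There is a unique $L$-periodic pair $(v,\nabla p)$ with $v$ admissible and $\mathcal Lv+\nabla p=F$. It satisfies $\|v\|_{m+2}+\|\nabla p\|_m\le M_m\|F\|_m$, with $M_m$ independent of $L$.*

The proof is given in Appendix A. To flatten the bottom, fix a smooth function $\chi(z)$ equal to $1$ near $0$ and to $0$ near $1$. Set
$$\Theta(x,y,z)=(x,y,z+\chi z_b),\qquad v=(\det D\Theta)(D\Theta)^{-1}\,u\circ\Theta,\qquad \hat p=p\circ\Theta .$$
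This Piola transformation preserves fluxes and streamlines. After multiplication of the momentum equation by $D\Theta^{T}$, the problem becomes
$$\mathcal N(z_b,v)+\nabla\hat p=0,\qquad v-Ue_1\ \text{admissible}. \tag{2}$$
Here $\mathcal N$ is a linear second-order expression in $v$ plus a quadratic first-order one. Its coefficients are smooth functions of $z$ and of the derivatives of $z_b$ of order at most three.

**Lemma 2.2.** *There are $a_0>0$ and a $\|\cdot\|_4$-ball around $Ue_1$, with radius and $a_0$ independent of $L$, such that (2) has exactly one solution in this ball when $a:=\|z_b\|_{C^5}\le a_0$. With $v^{(1)}$ linear in $z_b$, it satisfies*
$$\|v^{(1)}\|_4\le Ma,\qquad \|v-Ue_1-v^{(1)}\|_4\le Ma^2. \tag{3}$$
*If $(\tilde v,\nabla\tilde p)$ is $L$-periodic, $\tilde v$ lies in the ball and $\tilde v-Ue_1$ is admissible, then*
$$\|v-\tilde v\|_4+\|\nabla\hat p-\nabla\tilde p\|_2\le M\|\mathcal N(z_b,\tilde v)+\nabla\tilde p\|_2. \tag{4}$$

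*Proof.* Since $H^2$ is an algebra in dimension three, $\mathcal N$ is smooth near $(0,Ue_1)$ from the norms $C^5\times\|\cdot\|_4$ to $\|\cdot\|_2$, with bounds independent of $L$. Its derivative in $v$ at that point is $\mathcal L$. Lemma 2.1 and the implicit function theorem give existence, uniqueness and (3). For (4), subtract the two equations, apply Lemma 2.1 and absorb the nonlinear remainder. ∎

We always use this laminar solution. As $H^4\subset C^2$, we may reduce $a_0$ so that
$$|v_1-U|\le MaU\le U/2\quad\text{and}\quad |u|\le2. \tag{5}$$
Streamlines are therefore graphs $q(x)$ solving $q'=v_\perp/v_1$. This field is $C^1$ on $\overline\Sigma$. It is tangent to $\partial\Sigma$, because incompressibility gives $v_3=O(z^2)$. Hence the *lap map* $P:q(0)\mapsto q(L)$ is a diffeomorphism of $\Sigma$. It preserves the flux measure $v_1(0,q)\,dq$, which for the flat pond is
$$d\nu=U(z)\,dy\,dz.$$

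For $z_b=\epsilon\zeta$ with $\zeta$ fixed, the implicit function theorem applies in every $H^m$. Thus $v$ and $u$ have Taylor expansions in $\epsilon$, whose coefficients $v^{(i)},u^{(i)}$ are smooth up to $z=0$. Expanding the Piola transformation gives
$$u^{(1)}=v^{(1)}+\big(-\partial_z(\chi U\zeta),\,0,\,\partial_x(\chi U\zeta)\big). \tag{6}$$
In particular, $u^{(1)}$ has zero discharge. Expanding (1) and the no-slip condition gives
$$\begin{aligned}
\mathcal Lu^{(1)}+\nabla p^{(1)}&=0, & u^{(1)}|_{z=0}&=-2\zeta e_1,\\
\mathcal Lu^{(2)}+\nabla p^{(2)}&=-\mathrm{Re}\,\nabla\cdot(u^{(1)}\otimes u^{(1)}), & u^{(2)}_\perp|_{z=0}&=-\zeta\,\partial_zu^{(1)}_\perp .
\end{aligned} \tag{7}$$

We also use the Stokes problem in the cross-section,
$$-\Delta_\perp w+\nabla_\perp\varpi=F,\quad \nabla_\perp\cdot w=h,\quad w|_{z=0}=0,\quad w_3=\partial_zw_2=0\ \text{ at } z=1, \tag{8}$$
with the parities above and $\int_\Sigma h=0$. The periodic extension of $\Sigma$ has no corners. By the classical theory [12], there is a unique solution $w=(w_2,w_3)$, and $\|w\|_{H^{m+2}}\le M_m(\|F\|_{H^m}+\|h\|_{H^{m+1}})$.

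**Lemma 2.3.** *If $a=\|z_b\|_{C^5}\le a_0$, every streamline satisfies $|q(x)-q(x_0)|\le M(a+a^2|x-x_0|)$. If $z_b$ does not depend on $y$, then $|q(x)-q(x_0)|\le Ma$.*

*Proof.* Take $\zeta=z_b$ in (7) and set $w(x,\cdot)=\int_{x_0}^xu^{(1)}_\perp\,dx'$. Then $w$ solves (8) with
$$F=\big[\partial_xu_\perp^{(1)}-\mathrm{Re}\,Uu^{(1)}_\perp\big]_{x_0}^x,\qquad h=-\big[u_1^{(1)}\big]_{x_0}^x .$$
By (3), (6) and the trace theorem, $w$ is $O(a)$ in $H^4(\Sigma)\subset C^2(\overline\Sigma)$, uniformly in $x$. Since $w$ vanishes at $z=0$, the field
$$\Gamma=w/U-\big(0,\chi\,[z_b]_{x_0}^x\big)$$
is $O(a)$ in $C^1(\overline\Sigma)$. By (6), $\partial_x\Gamma=v_\perp^{(1)}/U$. The two fields estimated in (3) vanish at $z=0$, so $q'=v^{(1)}_\perp/U+O(a^2)=O(a)$ uniformly. Consequently $\frac{d}{dx}\big(q-\Gamma(x,q)\big)=O(a^2)$, which proves the first claim.

If $z_b$ does not depend on $y$, the construction in Lemma 2.2 stays within planar fields. Then $y$ and $\int_0^zv_1\,dz'$ are constant along streamlines. By (5), this integral equals $(1+O(a))(z^2-z^3/3)$. The logarithmic derivative of $z^2-z^3/3$ is at least $1$ on $(0,1]$, so $z$ varies by $O(a)$. ∎

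### 2.2 Dynamics of the photosystems

In the *full Han model*, the fractions $A,B,C$ of open, closed and inhibited photosystems satisfy
$$\dot A=-\sigma IA+B/\tau,\qquad \dot C=-k_rC+k_d\sigma IB,\qquad A+B+C=1.$$
The growth rate is $\mu=k\sigma IA-R$. Here $I$ is the light intensity and all parameters are positive. The *reduced Han model*, used in [1], reads
$$\dot C=-\alpha(I)C+\beta(I),\qquad \mu=\gamma(I)(1-C)-R,$$
where
$$\beta=\frac{k_d\tau(\sigma I)^2}{1+\tau\sigma I},\qquad \alpha=\beta+k_r,\qquad \gamma=\frac{k\sigma I}{1+\tau\sigma I}.$$
All our results hold for either model. Under constant light, both give the growth rate $\mu_s(I)=k_r\gamma(I)/\alpha(I)-R$.

### 2.3 Coupling of the two models

The light at height $z$ is $I(z)=I_se^{-d(1-z)}$, where $d>0$ is the optical depth. We measure time in units of $1/k_r$. Cells then move with velocity $u/\mathrm{Da}$, where
$$\mathrm{Da}=k_rh_0/u_0 .$$

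Let $Z:\mathbb R\to[-1,1]$ be a measurable history of heights. Both models forget their initial state exponentially fast, uniformly in $Z$. For the reduced model this follows from $\alpha\ge k_r$. In the full model all rates are bounded, and the transitions $C\to B\to A$ have fixed rates. Every state thus leads to $A$ in unit time with probability bounded below, which gives Doeblin's contraction.

Hence there is a unique solution defined for all times with fractions in $[0,1]$. Let $\mu[Z](t)$ be its growth rate. It is bounded, and Duhamel's formula gives
$$|\mu[Z](t)-\mu[\tilde Z](t)|\le M|Z(t)-\tilde Z(t)|+M\int_{-\infty}^te^{-c(t-t')}|Z(t')-\tilde Z(t')|\,dt'. \tag{9}$$
Denote by $Z_{\mathbf x}$ the physical height of the cell located at $\mathbf x$ at time $0$. The average growth rate in the periodic regime is
$$\bar\mu(z_b,\mathrm{Da})=\frac1{LW}\int_\Omega\mu[Z_{\mathbf x}](0)\,d\mathbf x .$$
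For the flat pond it equals $\bar\mu_{\rm flat}=\int_0^1\mu_s(I(z))\,dz$.

## 3 Optimization problem

### 3.1 Objective function and main results

A *mixing device* is a measurable map $S:\Sigma\to\Sigma$ that preserves $\nu$. This is the analogue of the permutations in [1, 3].

**Theorem 3.1.** *Let $S$ be a mixing device, $\lambda>0$ and $0<\delta<1$. For all small $\epsilon>0$ there is a topography $z_b^\epsilon$ of period $L=\lambda/\epsilon^2$ with the following properties.*

1. *It vanishes for $0\le x\le(1-\delta)L$, and $\|z_b^\epsilon\|_{C^r}=O(\epsilon)$ for every $r$.*
2. *For $q(0)$ outside a set of $\nu$-measure less than $\delta$,*
$$|q(x)-q(0)|<\delta\ \text{ for }0\le x\le(1-\delta)L,\qquad |P(q(0))-S(q(0))|<\delta .$$
3. *The pressure drop is $1+O(\epsilon^2)$ times that of the flat pond with the same length and discharge.*

*The implied constants depend on $S,\lambda,\delta,\mathrm{Re},W$ and $r$.*

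By Lemma 2.3, the order $\epsilon^{-2}$ of the length cannot be lowered if some streamline is to move by a fixed distance.

We compare topographies with a very large class of competitors. A *stirring strategy* is a jointly measurable stationary process $(Z(t))_{t\in\mathbb R}$ in $[0,1]$ such that $Z(0)$ is uniformly distributed. Set
$$\mu^\star=\sup_Z\ \mathbb E\,\mu[Z](0).$$
This class contains the height of a random cell in any steady, time-periodic or statistically stationary incompressible flow of the flat pond. It also covers reflected Brownian dispersion and permutations of layers. No bound on the energy is imposed.

**Theorem 3.2.** *Fix $\mathrm{Re}\ge0$, $W>0$, an integer $r\ge5$, and either Han model.*

1. *For every $\mathrm{Da}>0$ and every topography with $\|z_b\|_{C^r}\le a\le a_0$,*
$$\bar\mu(z_b,\mathrm{Da})\le\mu^\star+Ma,\qquad |\bar\mu(z_b,\mathrm{Da})-\bar\mu_{\rm flat}|\le M\Big(a+\frac{a^2}{\mathrm{Da}}\Big).$$
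*The term $a^2/\mathrm{Da}$ can be omitted if $z_b$ does not depend on $y$.*
2. *For every $\eta>0$ there is $\Lambda$ such that, for all small $\mathrm{Da}$, some topography satisfies*
$$\|z_b\|_{C^r}\le\Lambda\sqrt{\mathrm{Da}},\qquad \bar\mu(z_b,\mathrm{Da})\ge\mu^\star-\eta .$$

*Consequently, as $a\to0$,*
$$\sup_{L\ge1,\ \|z_b\|_{C^r}\le a}\bar\mu(z_b,\mathrm{Da})\longrightarrow
\begin{cases}\bar\mu_{\rm flat}&\text{if }a^2/\mathrm{Da}\to0,\\ \mu^\star&\text{if }a^2/\mathrm{Da}\to\infty.\end{cases}$$

### 3.2 Mean drift above a periodic pattern

A *pattern* is a topography $\zeta$ of period $2\pi$ whose $x$-average $\langle\zeta\rangle$ vanishes for every $y$. Averaging the first-order problem and using Lemma 2.1 shows that $u^{(1)}$, $v^{(1)}$ and $\nabla\hat p^{(1)}$ have zero $x$-average. Above the bottom $\epsilon\zeta$ we have, on compact subsets of $\Sigma$,
$$\frac{u_\perp}{u_1}=\epsilon g_1+\epsilon^2g_2+O(\epsilon^3),\qquad g_1=\frac{u^{(1)}_\perp}{U},\qquad g_2=\frac{u_\perp^{(2)}}U-\frac{u_1^{(1)}u_\perp^{(1)}}{U^2}.$$
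Let $\partial_x^{-1}$ denote the periodic primitive with zero average. The *drift* of the pattern is the smooth vector field on $\Sigma$ given by
$$Y_\zeta=\big\langle g_2-(g_1\cdot\nabla_\perp)\partial_x^{-1}g_1\big\rangle. \tag{10}$$

For $H\in C^\infty(\Sigma)$, let $X_H=U^{-1}(\partial_zH,-\partial_yH)$ be its Hamiltonian field for the area form $\nu$. With $s=1-z$, define
$$\psi_\ell=\sin(\ell y)f_\ell(s),\qquad f_\ell(s)=s\cosh(\ell s)\sinh\ell-\sinh(\ell s)\cosh\ell .$$
The function $\psi_\ell$ is biharmonic, and $f_\ell(0)=f_\ell''(0)=f_\ell(1)=0$. For $\ell>0$ we have $f_\ell'(1)=\sinh\ell\cosh\ell-\ell>0$.

**Lemma 3.1.** *Let $\ell=n\pi/W$ with $n\ge1$ an integer, and let $\zeta_N^\pm=\cos Nx\pm\sin Nx\cos\ell y$. As the integer $N$ tends to infinity,*
$$Y_{\zeta_N^\pm}\to\pm\frac{\ell}{f_\ell'(1)}X_{\psi_\ell}\qquad\text{locally uniformly in }\Sigma .$$

*Proof. First order.* For each Fourier mode $e^{i\xi\cdot(x,y)}$ of the pattern, consider the divergence-free field with horizontal and vertical parts
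$$-2e^{i\xi\cdot(x,y)}\Big(\frac{\xi_1\phi'}{|\xi|^2}\,\xi+\frac{\xi_2\,\omega}{|\xi|^2}(\xi_2,-\xi_1),\ -i\xi_1\phi\Big),\qquad \phi=\chi ze^{-|\xi|z},\quad\omega=\chi e^{-|\xi|z}.$$
Without the cutoff $\chi$, this is the half-space Stokes flow with boundary value $-2e_1e^{i\xi\cdot(x,y)}$ and pressure $4i\xi_1e^{i\xi\cdot(x,y)-|\xi|z}$, as in [6]. Let $u^S$ be the linear combination of these fields that corresponds to $\zeta_N^\pm$. Then $u^{(1)}-u^S$ is admissible.

In the first equation of (7), the cutoff creates an exponentially small residual. Since $U\le2z$, the inertial terms are $O\big((Nz+N^2z^2)e^{-Nz}\big)$. The total residual is thus $O(N^{-1/2})$ in $\|\cdot\|_0$, and Lemma 2.1 gives $\|u^{(1)}-u^S\|_2=O(N^{-1/2})$.

On each mode, $\partial_zu_2^S|_{z=0}$ is obtained by multiplication by $2\xi_1\xi_2/|\xi|$. Using the trace theorem, we get
$$\|u^{(1)}\|_0=O(N^{-1/2}),\qquad \partial_zu^{(1)}_2|_{z=0}=\pm2\ell\cos Nx\,\sin\ell y+o(1)\ \text{ in }L^2. \tag{11}$$
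Taking the curl twice in (7) gives an elliptic system for $u^{(1)}$, with principal part $\Delta^2$ and coefficients independent of $N$. By interior estimates, $u^{(1)}\to0$ with all its derivatives on $\mathbb R\times K$, for every compact $K\subset\Sigma$. Hence, locally uniformly,
$$Y_{\zeta_N^\pm}=w_N/U+o(1),\qquad w_N:=\langle u_\perp^{(2)}\rangle .$$

*Second order.* By (7), $w_N$ is a divergence-free Stokes flow in $\Sigma$ with force $-\nabla_\perp\cdot T_N$, where $T_N=\mathrm{Re}\,\langle u_\perp^{(1)}\otimes u_\perp^{(1)}\rangle$. This tensor tends to $0$ in $L^1(\Sigma)$, and locally with all its derivatives.

At $z=0$, incompressibility gives $\partial_zu_3^{(1)}=2\partial_x\zeta$, where $\zeta=\zeta_N^\pm$. The normal component of $w_N$ there is $-2\langle\zeta\partial_x\zeta\rangle=0$. By (11), its tangential component is $\mp\ell\sin\ell y+r_N(y)$, with $r_N\to0$ in $L^2$.

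The field $w_\infty=\pm\frac{\ell}{f'_\ell(1)}UX_{\psi_\ell}$ solves the same problem with $T_N=0$ and $r_N=0$. For a test field $F$, let $w$ solve (8) with $h=0$. Integration by parts gives
$$\int_\Sigma(w_N-w_\infty)\cdot F=\int_\Sigma T_N:\nabla_\perp w+\int_0^Wr_N\,\partial_zw_2|_{z=0}\,dy .$$
Since $\|w\|_{C^1}\le M\|F\|_{H^1}$, we obtain $w_N\to w_\infty$ in $H^{-1}(\Sigma)$. Finally, $\Delta_\perp^2(w_N-w_\infty)$ is a combination of derivatives of $T_N$. Interior estimates make the convergence locally uniform. ∎

### 3.3 Rearrangements generated by the patterns

Set $\{G,H\}=U^{-1}(\partial_zG\,\partial_yH-\partial_yG\,\partial_zH)$, so that $[X_G,X_H]=X_{\{G,H\}}$. We give $C^\infty(\Sigma)$ the topology of locally uniform convergence of all derivatives.

**Lemma 3.2.** *Let $\mathfrak g$ be a closed subspace of $C^\infty(\Sigma)$ that is stable under $\{\cdot,\cdot\}$ and contains $\psi_{n\pi/W}$ for all integers $n\ge1$. Then $\mathfrak g=C^\infty(\Sigma)$.*

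*Proof.* We complexify $\mathfrak g$ and use Carlson's theorem [13, §9.2]. It states that an entire function of exponential type is zero if it vanishes at $0,1,2,\dots$ and is $O(e^{\theta|t|})$ at the points $it$, $t\in\mathbb R$, for some $\theta<\pi$.

Let $\mathcal T$ be a compactly supported distribution in $\Sigma$ that annihilates $\mathfrak g$. The function $n\mapsto\mathcal T(\psi_{n\pi/W})$ is entire of exponential type and vanishes at the nonnegative integers. For imaginary $\ell$, the function $f_\ell$ and its derivatives grow at most polynomially in $|\ell|$. Moreover, $y\le W'<W$ near the support of $\mathcal T$. Carlson's theorem therefore applies with any $\theta\in(\pi W'/W,\pi)$. By the Hahn–Banach theorem, $\sin(\ell y)f_\ell\in\mathfrak g$ for every $\ell\in\mathbb C$.

The same argument applies to $\sin(\ell(W-y))f_\ell$, which equals $\pm\psi_\ell$ when $\ell=n\pi/W$. The addition formula gives $\cos(\ell y)f_\ell\in\mathfrak g$ when $\sin\ell W\ne0$, and then for all $\ell$ by continuity. Thus $e^{i\ell y}f_\ell\in\mathfrak g$ for every $\ell$.

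As $\ell\to0$, the function $3\ell^{-3}e^{i\ell y}f_\ell$ tends to $G=s^3-s$. So $G\in\mathfrak g$, and
$$\{G,H\}=\rho\,\partial_yH,\qquad \rho(s)=\frac{1-3s^2}{1-s^2}.$$
Iterating this bracket shows that $\rho^je^{i\ell y}f_\ell\in\mathfrak g$ for all $j\ge0$ and all real $\ell\ne0$. Since $\rho'<0$ on $(0,1)$, polynomials in $\rho$ are dense in $C^\infty((0,1))$. Furthermore,
$$f_\ell(s)=\sinh(\ell s)\sinh\ell\,\big(s\coth(\ell s)-\coth\ell\big)$$
has no zero in $(0,1)$, because $t\coth t$ is strictly increasing for $t>0$. Hence $\mathfrak g$ contains $e^{i\ell y}\varphi(s)$ for all real $\ell\neq0$ and all smooth $\varphi$. These functions span a dense subspace. ∎

Write $e^{tY}$ for the flow of a field $Y$, defined on the open set of points whose trajectory exists in $\Sigma$ up to time $t$. Let $\mathcal G$ be the set of finite compositions of maps $e^{tY_\zeta}$, where $t\ge0$ and $\zeta$ is a pattern.

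**Lemma 3.3.** *For every mixing device $S$ and every $\delta>0$, there are a compact set $K\subset\Sigma$ with $\nu(\Sigma\setminus K)<\delta$ and a map $\Psi\in\mathcal G$, defined on $K$, such that $|\Psi-S|<\delta/2$ on $K$.*

*Proof.* Call a continuous map from an open subset of $\Sigma$ into $\Sigma$ *reachable* if, on each compact subset of its domain, it is a uniform limit of elements of $\mathcal G$. Compositions and locally uniform limits of reachable maps are reachable.

Let $\mathfrak g$ be the set of $H$ such that $e^{tX_H}$ is reachable for every $t\in\mathbb R$. By continuous dependence of flows on the field, $\mathfrak g$ is closed. It contains every $\psi_{n\pi/W}$, since Lemma 3.1 provides both signs. We now use the classical formulas
$$e^{t(X+Y)}=\lim_{n\to\infty}\big(e^{tX/n}e^{tY/n}\big)^n,\qquad e^{t^2[X,Y]}=\lim_{n\to\infty}\big(e^{-tY/n}e^{-tX/n}e^{tY/n}e^{tX/n}\big)^{n^2}.$$
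They hold uniformly on compact subsets of the domain of the left-hand side, and exchanging $X$ and $Y$ reverses the bracket. So $\mathfrak g$ is a vector space stable under brackets, and Lemma 3.2 gives $\mathfrak g=C^\infty(\Sigma)$. Freezing time on short intervals, we see that the time-one map of every smooth, compactly supported, time-dependent Hamiltonian is reachable.

In the coordinates $(y,\int_0^zU)$, the measure $\nu$ is Lebesgue measure on a rectangle. These maps are then the time-one maps of all smooth, compactly supported, time-dependent divergence-free fields. Brenier and Gangbo [14, Corollary 1.1] prove that, on a cube of dimension at least two, such maps are dense in $L^2$ among all measure-preserving maps. We choose one that is close to $S$, restrict it to a suitable compact set $K$, and approximate it there by an element of $\mathcal G$. ∎

### 3.4 Construction of the topography

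*Proof of Theorem 3.1.* Take $K$ and $\Psi=e^{t_mY_{\zeta_m}}\circ\dots\circ e^{t_1Y_{\zeta_1}}$ from Lemma 3.3. Choose envelopes $E_j\in C_c^\infty\big(((1-\delta)\lambda,\lambda)\big)$ with $\int E_j^2=t_j$, supported in disjoint intervals ordered from left to right. On $[0,L]$ set
$$z_b^\epsilon=\epsilon\,\partial_x\sum_{j=1}^mE_j(\epsilon^2x)\,\partial_x^{-1}\zeta_j(x,y),$$
and extend it periodically. This is a topography with property 1. On the $j$-th interval we drop the index and write $E$ for $E_j(\epsilon^2x)$. There $z_b^\epsilon=\epsilon E\zeta+O(\epsilon^3)$ in every $C^r$.

*The flow.* Let $v^{(i)}$ and $\hat p^{(i)}=p^{(i)}_{\rm per}+G_ix$ be the Taylor coefficients for the pattern $\zeta$, with $p^{(i)}_{\rm per}$ periodic and $G_i$ constant. We saw in Section 3.2 that $G_1=0$. For each $x$, let $w^{(i)}$ solve (8) with $F=0$ and $h=v_1^{(i)}(x,\cdot)$, which has zero mean. Define
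$$\tilde v=Ue_1+\sum_{i=1}^2\epsilon^i\Big(E^iv^{(i)}-\partial_x(E^i)\,(0,w^{(i)})\Big),$$
$$\nabla\tilde p=-2e_1+\sum_{i=1}^2\epsilon^i\Big(\nabla\big(E^ip^{(i)}_{\rm per}\big)+G_iE^ie_1\Big).$$
The last expression is a gradient because $E$ depends only on $x$. Outside the supports this pair is the flat flow, so it is smooth and $L$-periodic. The correctors $w^{(i)}$ make $\tilde v-Ue_1$ admissible.

If $E$ were constant, the pair would be the Taylor polynomial of order two of an exact solution, with residual $O(\epsilon^3)$. Every term in which a derivative falls on $E$ is also $O(\epsilon^3)$. Thus (4) gives
$$\|v-\tilde v\|_4+\|\nabla\hat p-\nabla\tilde p\|_2=O(\epsilon^3).$$
The mean of $\partial_x\tilde p$ is $-2+O(\epsilon^2)$, which proves property 3.

*The streamlines.* The trajectories that define $\Psi$ on $K$ fill a compact subset of $\Sigma$. In a compact neighbourhood of it, the streamlines satisfy, in physical coordinates,
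$$q'=\epsilon Eg_1(x,q)+\epsilon^2E^2g_2(x,q)+O(\epsilon^3).$$
For $\tilde q=q-\epsilon E\,(\partial_x^{-1}g_1)(x,q)$ we obtain
$$\tilde q'=\epsilon^2E^2g(x,\tilde q)+O(\epsilon^3),\qquad g=g_2-(g_1\cdot\nabla_\perp)\partial_x^{-1}g_1 .$$
By (10), $\langle g\rangle=Y_\zeta$. The variable $\bar q=\tilde q-\epsilon^2E^2\big(\partial_x^{-1}(g-Y_\zeta)\big)(x,\tilde q)$ therefore satisfies
$$\bar q'=\epsilon^2\sum_jE_j(\epsilon^2x)^2\,Y_{\zeta_j}(\bar q)+O(\epsilon^3)\qquad\text{on }[0,L].$$
We apply Gronwall's lemma in the variable $\epsilon^2x\in[0,\lambda]$. Uniformly for $q(0)\in K$, the streamline stays within $O(\epsilon)$ of the solution without remainder. In particular, it does not leave the neighbourhood. That solution is constant on $[0,(1-\delta)L]$ and ends at $\Psi(q(0))$. Physical and flattened coordinates agree where the bottom is flat, so property 2 follows. ∎

### 3.5 The optimal growth rate

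Given an invertible device $S$ and $\lambda>0$, consider the following ideal pond. Cells cross $[0,\lambda)\times\Sigma$ horizontally with speed $U(z)$, and jump from $(\lambda,q)$ to $(0,S(q))$. This flow preserves volume. Let $\bar\mu_{S,\lambda}$ be its average growth rate.

**Lemma 3.4.** *We have $\sup_{S,\lambda}\bar\mu_{S,\lambda}=\mu^\star$.*

*Proof.* Each ideal pond defines a stirring strategy, so $\bar\mu_{S,\lambda}\le\mu^\star$. Conversely, fix a strategy $Z$ and $\eta>0$.

*A periodic schedule.* Divide $[0,1]$ into $N_z$ equal layers, numbered from the bottom. Let $j(t)$ be the layer containing $Z(\Delta t\lfloor t/\Delta t\rfloor)$. A bounded measurable stationary process is continuous in $L^1$. Hence $\sup_t\mathbb E|Z(t)-j(t)/N_z|\to0$ as $N_z\to\infty$ and $\Delta t\to0$.

In the random word $\big(j(0),\dots,j((n_0-1)\Delta t)\big)$, each letter has expected frequency $1/N_z$. These are linear constraints on the law of the word, with rational coefficients. We can thus approximate this law by a rational law that satisfies the same constraints. Concatenating words in these rational proportions gives a cyclic word $(j_1,\dots,j_n)$ in which each letter occurs exactly $n/N_z$ times.

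By (9), changing the past of a word changes the growth integrated along it by at most $M$. Choose $N_z$ large and $\Delta t$ small, then $n_0\Delta t$ large, and then the rational law close enough. For every $\theta\in(0,1)$, the periodic history that spends time $\Delta t$ at each successive height
$$z_i=(j_i-\theta)/N_z,\qquad i=1,\dots,n,$$
then has mean growth rate at least $\mathbb E\mu[Z](0)-\eta$.

*A device following the schedule.* Cut each layer of $\Sigma$ into $n/N_z$ rectangles of width $\Delta y=WN_z/n$. Assign to each index $i$ its own rectangle in layer $j_i$. For fixed $\theta$, join the horizontal segments at heights $z_i$ in these rectangles, in cyclic order, into an abstract circle with length element $U\,dy$. Let $S$ rotate each circle by the length $\lambda\Delta y/\Delta t$. Since $d\nu=U\,dy\,d\theta/N_z$, this defines almost everywhere an invertible device.

A cell stays on the $i$-th segment for $U(z_i)\Delta t/\lambda+O(1)$ laps, each of duration $\lambda/U(z_i)$. Its stay lasts $\Delta t+O(\lambda/U(z_i))$. For fixed $\theta$, (9) shows that its long-time mean growth rate converges, as $\lambda\to0$, to that of the schedule. By invariance of volume, $\bar\mu_{S,\lambda}$ is the volume average of these time averages. Dominated convergence gives $\liminf_{\lambda\to0}\bar\mu_{S,\lambda}\ge\mathbb E\mu[Z](0)-\eta$. ∎

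*Proof of Theorem 3.2, part 1.* For a uniformly chosen cell of $\Omega$, the height $Z$ is a stationary process. The distribution function $\mathcal F$ of $Z(0)$ is continuous. Since $z_b$ has zero mean, $\mathcal F(z)=z$ on $[a,1]$. Thus $\mathcal F(Z)$ is a stirring strategy and $|\mathcal F(Z)-Z|\le2a$. The first bound follows from (9), and we also get $\mathbb E\mu_s(I(Z(0)))=\bar\mu_{\rm flat}+O(a)$.

By (5), a cell travels at most $2|t|/\mathrm{Da}$ in time $|t|$. Lemma 2.3 yields
$$|Z(t)-Z(0)|\le M\big(a+a^2|t|/\mathrm{Da}\big),$$
without the last term if $z_b$ does not depend on $y$. Comparing $Z$ with the constant history $Z(0)$ in (9) proves the remaining claims.

*Part 2.* By Lemma 3.4, choose $S,\lambda$ with $\bar\mu_{S,\lambda}>\mu^\star-\eta/2$. We use the topographies of Theorem 3.1 with $\epsilon=\sqrt{\mathrm{Da}}$. It suffices to find $\delta$ such that $\bar\mu(z_b^\epsilon,\epsilon^2)\ge\bar\mu_{S,\lambda}-\eta/2$ for all small $\epsilon$.

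If there were no such $\delta$, this inequality would fail along a sequence with $\delta_n\to0$ and with $\epsilon_n$ so small that Theorem 3.1 applies and the $C^5$ norms tend to zero. We show that the growth rates $\bar\mu_n$ along any such sequence converge to $\bar\mu_{S,\lambda}$.

The lap maps $P_n$ converge to $S$ in measure. By (5), they preserve measures $\nu_n$ whose densities with respect to $\nu$ tend uniformly to $1$. It follows by induction that $P_n^j\to S^j$ in measure for every $j$. Indeed,
$$P_n^{j+1}-S^{j+1}=(P_n-S)\circ P_n^j+\big(S\circ P_n^j-S\circ S^j\big).$$
The first term tends to zero by invariance of $\nu_n$, and the second by invariance and Lusin's theorem.

Let $T_n(q)$ be the duration of the lap starting from $q$, and let $T=\lambda/U$. By property 2 of Theorem 3.1, the time spent in $0\le x\le(1-\delta_n)L$ tends to $T$ in measure. Hence $\int(T-T_n)_+\,d\nu\to0$. Conservation of volume gives
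$$\int T_n\,d\nu_n=\mathrm{Da}\,LW=\lambda W=\int T\,d\nu .$$
Therefore $T_n\to T$ in $L^1(\nu)$, and the time spent on the rest of the lap tends to zero in measure.

Let $J_{n,j}(q)$ be the growth rate integrated over the $j$-th lap of the cell that passes through $(0,q)$ at time zero. Let $J_j(q)$ be the same quantity for the ideal pond. By invariance, for every $j\ge1$,
$$\bar\mu_n=\frac1{\lambda W}\int J_{n,j}\,d\nu_n,\qquad \bar\mu_{S,\lambda}=\frac1{\lambda W}\int J_j\,d\nu .$$
We have shown that, in measure with respect to $q$, the durations of the first $j$ laps converge, and the height histories on these laps converge in $L^1$ in time. Each lap lasts at least $\lambda/2$. By (9), the history before time zero affects the $j$-th integral by at most $Me^{-c(j-1)\lambda/2}$. Finally, $|J_{n,j}|\le M\,T_n\circ P_n^{j-1}$, and these bounds are uniformly integrable. We conclude that
$$\limsup_{n\to\infty}|\bar\mu_n-\bar\mu_{S,\lambda}|\le M\lambda^{-1}e^{-c(j-1)\lambda/2}.$$
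Letting $j\to\infty$ proves part 2.

The first limit in the theorem follows from part 1. If $a\to0$ and $a^2/\mathrm{Da}\to\infty$, then $\mathrm{Da}\to0$ and eventually $\Lambda\sqrt{\mathrm{Da}}\le a$. Parts 1 and 2 then give the second limit. ∎

## 4 Size of the gain

With $\iota=\tau\sigma I$ and $\kappa=k_d/(k_r\tau)$, the steady gross growth rate is
$$\mu_g:=\mu_s+R=\frac k\tau\,\frac{\iota}{1+\iota+\kappa\iota^2}.$$
Its derivative is a positive multiple of $(1-\kappa\iota^2)/(1+\iota+\kappa\iota^2)^2$. So $\mu_g$ is strictly increasing and strictly concave on $[0,I_{\rm opt}]$, where $I_{\rm opt}=\sigma^{-1}\sqrt{k_r/(k_d\tau)}$.

**Theorem 4.1.** *If $I_se^{-d}<I_{\rm opt}$, then $\mu^\star>\bar\mu_{\rm flat}$ for both Han models. Hence, for fixed $\mathrm{Re}$ and $W$ and all small $\mathrm{Da}$, some topography of size $O(\sqrt{\mathrm{Da}})$, in a pond of suitable length, beats the flat bottom by a margin independent of $\mathrm{Da}$.*

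*Proof.* Choose $z_*\in(0,1)$ with $I(z_*)\le I_{\rm opt}$. Leave the cells above $z_*$ at rest, and let the others follow $Z(t)=Z(0)+\omega t$ modulo $z_*$. This is a stirring strategy. Denote averages over $[0,z_*]$ by an overline.

As $\omega\to\infty$, the state of a moving cell converges uniformly to the equilibrium of the averaged linear equations. In the full model, its mean gross growth rate tends to $\mu_g(\overline I)$. This exceeds $\overline{\mu_g}$ by strict concavity. In the reduced model, the limit is
$$k_r\overline\gamma/\overline\alpha=\overline{\alpha\mu_g}/\overline\alpha .$$
This exceeds $\overline{\mu_g}$ by Chebyshev's inequality, since $\alpha$ and $\mu_g$ are both strictly increasing. Theorem 3.2 gives the last claim. ∎

The two limits in this proof give lower bounds for $\mu^\star$ for any $z_*$. We evaluate them for $z_*=3/4$ with the data of [1], in the units used there:
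$$k_r=6.8\cdot10^{-3},\quad k_d=2.99\cdot10^{-4},\quad \tau=0.25,\quad \sigma=0.047,\quad I_s=2000,\quad d=\ln100 .$$
The light at the bottom is $20$, while $I_{\rm opt}\approx203$. All the integrals are elementary, and their rounded values are as follows.

| Case | Mean gross growth rate, in units of $k/\tau$ | Gain |
|---|---|---|
| Flat pond, either model | 0.394 | – |
| Lower bound for $\mu^\star+R$, reduced model | 0.403 | 2.2% |
| Lower bound for $\mu^\star+R$, full model | 0.480 | 21.8% |

## 5 Conclusions and future works

In steady three-dimensional laminar flow with a stress-free lid and side walls, small topographies in long ponds approximate every mixing device. As the Damköhler number tends to zero, they approach the best growth rate of any stirring strategy, at a vanishing relative cost in pumping power. The size needed is of order $\sqrt{\mathrm{Da}}$, and variation across the channel is essential. These results are compatible with [1], whose model excludes transverse motion.

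The theorems are asymptotic. Their constants depend on the Reynolds number and are not explicit, so they do not predict the gain in a given industrial pond. In particular, the strategy behind the last line of the table overturns the culture faster than the turnover time $\tau$. We have also not addressed the dynamical stability of the steady flows. A deformable surface, no-slip side walls, diffusion of the cells, and the number of patterns needed for a given gain remain to be studied.

## References

[1] O. Bernard, L.-D. Lu, J. Sainte-Marie, J. Salomon, *Topography optimization for enhancing microalgal growth in raceway ponds*, arXiv:2011.04913.

[2] B.-P. Han, *A mechanistic model of algal photoinhibition induced by photodamage to photosystem-II*, J. Theoret. Biol. 214 (2002).

[3] O. Bernard, L.-D. Lu, J. Salomon, *Optimal periodic resource allocation in reactive dynamical systems: application to microalgal production*, arXiv:2103.09630.

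[4] A. D. Stroock et al., *Chaotic mixer for microchannels*, Science 295 (2002).

[5] A. D. Stroock, S. K. Dertinger, G. M. Whitesides, A. Ajdari, *Patterning flows using grooved surfaces*, Anal. Chem. 74 (2002).

[6] K. Kamrin, M. Z. Bazant, H. A. Stone, *Effective slip boundary conditions for arbitrary periodic surfaces: the surface mobility tensor*, arXiv:0911.1328.

[7] H. Amini et al., *Engineering fluid flow using sequenced microstructures*, Nat. Commun. 4 (2013).

[8] O. Glass, T. Horsin, *Lagrangian controllability at low Reynolds number*, arXiv:1602.03045.

[9] A. Agrachev, A. Sarychev, *Control in the spaces of ensembles of points*, SIAM J. Control Optim. 58 (2020).

[10] A. Agrachev, B. Kazandjian, *Approximate controllability on the group of volume-preserving diffeomorphisms*, arXiv:2601.16939.

[11] P. J. Rabier, *Invertibility of the Poiseuille linearization for stationary two-dimensional channel flows: symmetric case*, J. Math. Fluid Mech. 4 (2002).

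[12] S. Agmon, A. Douglis, L. Nirenberg, *Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II*, Comm. Pure Appl. Math. 17 (1964).

[13] R. P. Boas, *Entire Functions*, Academic Press, 1954.

[14] Y. Brenier, W. Gangbo, *$L^p$ approximation of maps by diffeomorphisms*, Calc. Var. Partial Differential Equations 16 (2003).

## Appendix A. The linearized problem

We prove Lemma 2.1. Consider an admissible solution in the infinite channel $\mathbb R\times\Sigma$. The local Stokes estimates [12], with the local oscillation of the pressure controlled by Nečas' inequality, give
$$\|v\|_{m+2}+\|\nabla p\|_m\le M_m\big(\|F\|_m+\|v\|_1\big). \tag{12}$$

*Step 1: if $F=0$ and $\|v\|_1<\infty$, then $v=0$.* By (12), $v$ is smooth with bounded derivatives. Eliminating the pressure gives
$$\Delta^2v_3=\mathrm{Re}\,\partial_x(U\Delta v_3+2v_3),$$
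with $v_3=\partial_zv_3=0$ at $z=0$ and $v_3=\partial_z^2v_3=0$ at $z=1$. At a real horizontal frequency $\xi$, the corresponding equation is
$$(\partial_z^2-|\xi|^2)^2\phi=i\xi_1\mathrm{Re}\,\big(U(\partial_z^2-|\xi|^2)\phi+2\phi\big),$$
with the same boundary conditions. Multiply it by $\bar\phi$ and integrate. The left-hand side becomes
$$\int_0^1\big(|\phi''|^2+2|\xi|^2|\phi'|^2+|\xi|^4|\phi|^2\big)\,dz,$$
so $\phi=0$ if $\xi_1\mathrm{Re}=0$. Otherwise, the imaginary part of the identity gives
$$\int_0^1U\big(|\phi'|^2+|\xi|^2|\phi|^2\big)\,dz=\int_0^1|\phi|^2\,dz .$$
In the variable $s=1-z$ we have $U=1-s^2$, and the odd extension of $\phi$ to $(-1,1)$ has zero mean. The first nonzero eigenvalue of the Legendre operator is $2$, so $\int U|\phi'|^2\ge2\int|\phi|^2$. Again $\phi=0$.

This boundary value problem has index zero. It is therefore invertible, as is its transpose, with inverses smooth in $\xi_1$. For each Fourier mode in $y$, we test the equation against solutions of the transposed problem multiplied by functions in $C_c^\infty(\mathbb R_{\xi_1})$. This shows that the distributional Fourier transform of $v_3$ vanishes. Hence $v_3=0$.

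Now $\omega=\partial_xv_2-\partial_yv_1$ solves $-\Delta\omega+\mathrm{Re}\,U\partial_x\omega=0$, with $\omega=0$ at $z=0$ and $\partial_z\omega=0$ at $z=1$. This problem is coercive at every frequency, so the same argument gives $\omega=0$. In each horizontal plane, $(v_1,v_2)$ is then bounded and harmonic, hence constant. Parity gives $v_2=0$. The equations force $v_1''$ to be constant, so $v_1$ is a multiple of $U$. Its discharge is zero, so $v_1=0$.

*Step 2: the uniform estimate.* Suppose that it fails. By (12), there are solutions, with arbitrary periods, such that $\|v_n\|_1=1$ and $\|F_n\|_m\to0$. Translate them so that their $H^1$ norm on $(0,1)\times\Sigma$ is at least $1/2$. By (12) and Rellich's theorem, a subsequence converges locally in $H^1$ to a nonzero admissible solution with $F=0$ and $\|v\|_1\le1$. This contradicts Step 1.

*Step 3: existence.* Fix $L$. For $\mathrm{Re}=0$, the Lax–Milgram theorem on periodic divergence-free fields of zero discharge gives a solution. The mean pressure gradient is the multiplier of the discharge constraint. The inertial terms are a compact perturbation, so the Fredholm alternative and Step 1 give existence for every $\mathrm{Re}$. ∎
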